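# Query Types and Random Bits in Double-Sided Myopic Algorithms for Unconstrained Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang and Borodin defined three nested types of oracle access for double-sided myopic algorithms. The first two let an algorithm query only its own partial solutions, while the third lets it query any set of items seen so far. We ask whether the stronger access ever yields a better approximation ratio, and show that it does once random bits are counted.

Under the first two types, no online or fixed priority algorithm with $\log\log n-\omega(1)$ random bits beats the deterministic ratio $\frac13$ by a constant. Under the third type, an online algorithm achieves $\frac4{11}$ with one random bit, and $\frac12-\epsilon$ with $2\log(1/\epsilon)+O(1)$ random bits, independently of $n$.

## 1 Introduction

Submodular functions model diminishing returns, and maximizing a non-negative one without constraints generalizes Max-Cut and Max-Di-Cut. The double greedy algorithm of Buchbinder, Feldman, Naor and Schwartz [4] passes once over the ground set and irrevocably accepts or rejects each item. Its deterministic version has ratio $\frac13$. With a fresh random choice for every item it has ratio $\frac12$, which is optimal for subexponentially many value queries [6].

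Huang and Borodin [7] abstracted this method into the class of *double-sided myopic algorithms*, with three kinds of oracle access. Q-Type 1 reveals the marginal values of the current item at the current partial solution. Q-Type 2 also reveals them at the algorithm's earlier partial solutions. Q-Type 3 reveals them at every set of items seen so far. Both double greedy algorithms use only Q-Type 1, and we know of no result in which a stronger type gives a better ratio. This suggests the following question.

> Can it help a myopic algorithm to ask about partial solutions that it has not built?

We show that for algorithms with a bounded number of random bits, this ability accounts for the whole gap between $\frac13$ and $\frac12$.

### 1.1 Related Work

The framework of [7] adapts the priority algorithms of Borodin, Nielsen and Rackoff [2]. All of its inapproximations concern deterministic algorithms. They are $0.385$ for online Q-Type 3 (using Bar-Noy and Lampis [1]), $0.428$ and $0.450$ for fixed priority Q-Types 2 and 3, and $0.432$ for adaptive priority Q-Type 2.

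The closest algorithmic work is by Buchbinder and Feldman [3]. They obtain $\frac12$ deterministically by maintaining a weighted family of $O(n)$ partial solutions, which split as items arrive. We use their averaged double greedy analysis and their extreme point argument. We recall that the journal version of [3] also obtains $\frac12-\epsilon$ with $O(n/\epsilon)$ queries, and we claim no new offline query bound. Our requirement is that a fixed number of equally likely solutions is maintained, none of which is ever split, reweighted or dropped. Pena and Borodin [8] distinguish this *max-of-$k$* model from models with splitting, and note that the $\frac12$-approximation of [3] does not fit it.

Online algorithms with a bounded number of random bits were called *barely random* by Reingold, Westbrook and Sleator [9]. For online bipartite matching, about $\log\log n$ bits are necessary [8] and sufficient [5] to beat the deterministic ratio. Our adversary groups items by the joint behavior of all runs, in the spirit of [8]. Our hard instance uses two classical ideas: the substitutes and complements structure of bipartite matchings [10], and the preservation of submodularity under partial minimization [11]. We prove what we need of both.

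### 1.2 Basic Definitions

Let $\mathcal N$ be a ground set of $n$ items. A function $f:2^{\mathcal N}\to\mathbb R$ is *submodular* if
$$f(S\cup S')+f(S\cap S')\le f(S)+f(S')\quad\text{for all } S,S'.$$
Equivalently, every second difference $f(S+u+v)-f(S+u)-f(S+v)+f(S)$, for distinct $u,v\notin S$, is non-positive.

An *instance* is a non-negative submodular function, and $OPT$ is its maximum. As in [7], we write
$$\bar f(S)=f(\mathcal N\setminus S),\qquad \rho(u|S)=f(S+u)-f(S),\qquad \bar\rho(u|S)=\bar f(S+u)-\bar f(S).$$
We also write $[K]=\{1,\dots,K\}$ and $x^+=\max(x,0)$. Logarithms are to base 2.

### 1.3 Our Contribution

Our main inapproximation defeats many algorithms on a single instance.

**Theorem 1.1.** *There is an absolute constant $c$ such that the following holds. For every $n\ge2$ and any $k$ deterministic online or fixed priority algorithms of Q-Type 2, there is an instance on $n$ items, with $OPT>0$, on which each of the $k$ algorithms obtains at most*
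$$\Big(\frac13+c\sqrt{k/\log n}\Big)\,OPT.$$

Taking $k=2^r$ shows that $r=\log\log n-\omega(1)$ random bits give ratio at most $\frac13+o(1)$. This remains true if the bits are chosen as advice by someone who knows the instance. Q-Type 3 behaves very differently.

**Theorem 1.2.** *There is an online algorithm of Q-Type 3 that uses one random bit, makes four oracle calls per item, and has ratio $\frac4{11}$.*

**Theorem 1.3.** *For every $r$ there is an online algorithm of Q-Type 3 that uses $r$ random bits, makes at most $2^{r+1}$ oracle calls per item, and has ratio at least $\frac12-11\cdot2^{-r/2}$.*

Thus, for every constant $r\ge1$, in both the online and the fixed priority model, the optimal ratio for Q-Types 1 and 2 is exactly $\frac13$. Q-Type 3 is strictly better, with a guarantee that tends to $\frac12$ as $r$ grows.

## 2 The Double-Sided Myopic Framework with Random Bits

### 2.1 Queries and Orderings

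Items are processed in an order $u_1,\dots,u_n$. Let $\mathcal N_i=\{u_1,\dots,u_i\}$, and let $X_i$ and $Y_i$ be the accepted and rejected items of $\mathcal N_i$. The output is $X_n$. Before deciding on $u_i$, the algorithm may learn the following values.

- **Q-Type 1:** $\rho(u_i|X_{i-1})$ and $\bar\rho(u_i|Y_{i-1})$.
- **Q-Type 2:** $\rho(u_i|X_j)$ and $\bar\rho(u_i|Y_j)$ for all $j<i$.
- **Q-Type 3:** $\rho(u_i|S)$ and $\bar\rho(u_i|S)$ for all $S\subseteq\mathcal N_{i-1}$.

The algorithm knows $n$, $f(\emptyset)$ and $f(\mathcal N)$, so it also knows the function values behind these marginals. Its memory and computation are unlimited.

In the *online* model the adversary chooses the order. In the *fixed priority* model the algorithm sorts the items by a function of $(\rho(u|\emptyset),\bar\rho(u|\emptyset))$. As in [7], the adversary orders items for which this pair is the same.

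### 2.2 Runs and Offers

An algorithm with $r$ random bits is a uniform distribution over $2^r$ deterministic algorithms of the same type, which we call its *runs*. The instance is fixed before the bits are drawn, and the ratio refers to the expected value of the output.

For an ordered instance and a set $X$, the *offer of $u_i$ along $X$* is the pair
$$(a,b)=\big(\rho(u_i|X\cap\mathcal N_{i-1}),\ \bar\rho(u_i|\mathcal N_{i-1}\setminus X)\big).$$
With the earlier items decided as in $X$, the number $a$ is the gain from adding $u_i$ when all later items are absent. The number $b$ is the gain from removing $u_i$ when all later items are present. Submodularity gives $a+b\ge0$.

## 3 A $\frac13$ Inapproximation for Q-Types 1 and 2

We first construct one instance that is hard for every memoryless decision rule. We then interleave many copies of it so that each run behaves like a memoryless rule on almost every copy.

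### 3.1 One Instance Against All Memoryless Rules

A *table* is a map $\varphi:[K]^2\to\{\text{accept},\text{reject}\}$. A set $X$ *follows* $\varphi$ if every item whose offer along $X$ lies in $[K]^2$ belongs to $X$ exactly when $\varphi$ accepts that offer. Nothing is required of the other items.

**Lemma 3.1.** *For every $K\ge1$ there is an ordered instance $F$ on $n_0=O(K^4)$ items, with maximum $M>0$, such that $F(X)\le(\frac13+\frac2K)M$ for every set $X$ that follows some table.*

A table divides the *cells* $(\alpha,\beta)\in[K]^2$ between rows and columns, as follows. Start at $(K,K)$. At $(i,j)$, if $\varphi(i,j)$ is accept, *close* row $i$ and move to $(i-1,j)$. Otherwise close column $j$ and move to $(i,j-1)$. Stop when a coordinate is $0$, at which point all rows or all columns are closed.

The cell $(\alpha,\beta)$ is *owned* by whichever of row $\alpha$ and column $\beta$ is closed first. A row closed at $(i,j)$ owns exactly $j$ cells, and a column closed there owns exactly $i$ cells. Hence:

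> $(*)$ If row $\alpha$ owns $j\ge1$ cells, then $\varphi(\alpha,j)$ is accept. If column $\beta$ owns $i\ge1$ cells, then $\varphi(i,\beta)$ is reject.

Our instance first records the owner of each cell, and then repeats the offers in $(*)$ for many rounds. In each round the table collects at most about $K^2/2$, while the optimum collects $K^2$ more.

**The items.** Let $T=K^3$. The items arrive in the following order.

1. For each cell $e=(\alpha,\beta)$, there is a block $B_e$ of $c_e+d_e-1$ *probes*, where $c_e=K-\alpha+1$ and $d_e=K-\beta+1$.
2. For $t=1,\dots,T$, the *column items* $o_{\beta,t}$ ($\beta\in[K]$) are followed by the *row items* $s_{\alpha,t}$ ($\alpha\in[K]$).
3. Two items $z,z'$ come last.

**The function.** With the cell $e=(\alpha,\beta)$ we associate the path
$$s_0,\ o_1,\ s_1,\ o_2,\ \dots,\ o_T,\ s_T,\ o_{T+1}.$$
Here $s_t=s_{\alpha,t}$ and $o_t=o_{\beta,t}$ for $t\in[T]$, and $o_{T+1}=z$. The vertex $s_0$ is auxiliary and is not an item. Let $\Gamma$ denote neighborhoods in this path, and let $O_e=\{o_1,\dots,o_{T+1}\}$. Define
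$$\Phi_e(S)=\min_I\Big\{\,|\Gamma(I)\cup(S\cap O_e)|-|I|+\mathbf 1[s_0\in I]\,\big(c_e-|S\cap B_e|\big)\Big\},\tag{1}$$
where $I$ ranges over the subsets of $\{s_0\}\cup(S\cap\{s_1,\dots,s_T\})$.

Next define
$$g(S)=\sum_{s_{\alpha,t}\in S}\alpha+\sum_e\ \sum_{0\le j<|S\cap B_e|}(K-j)^+,$$
$$h(S)=\sum_{o_{\beta,t}\notin S}\beta+\sum_e\ \sum_{0\le j<|B_e\setminus S|}(K-1-j)^+.$$
Both functions take values in $[0,C]$, where $C=(T+K^2)K(K+1)/2$. Let $\Psi(S)$ equal $g(S)$, $C$ or $h(S)$ according as $S$ contains none, one or both of $z,z'$. The instance is
$$F=K^3+\Psi+\sum_e\Phi_e.$$

**A formula for $\Phi_e$.** Given $S$, call the following vertices of the path *wrong*: each $s_t\in S$ with $t\ge1$, each $o_t\notin S$, and $s_0$ if $|S\cap B_e|\ge c_e$. Let $\iota_e(S)$ be the largest size of an independent set of wrong vertices. Each maximal segment of $\ell$ consecutive wrong vertices contributes $\lceil\ell/2\rceil$ to $\iota_e(S)$. We have
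$$\Phi_e(S)=T+1-\iota_e(S)-\big(|S\cap B_e|-c_e\big)^+.\tag{2}$$

To see this, consider the independent set formed by $I$ and the wrong vertices of $O_e\setminus\Gamma(I)$. The first two terms in (1) equal $T+1$ minus its size. If $|S\cap B_e|<c_e$, putting $s_0$ into $I$ costs at least $1$ and gains at most $1$. Otherwise it lowers the last term by $|S\cap B_e|-c_e$, and some maximum independent set of wrong vertices contains the endpoint $s_0$.

**Claim 3.2.** *$F$ is non-negative and submodular, and its maximum is $M=K^3+C+K^2(T+1)$.*

*Proof.* The expression minimized in (1) is submodular in the pair $(I,S)$. Indeed, it is a coverage function, plus modular terms, minus the supermodular term $\mathbf 1[s_0\in I]\,|S\cap B_e|$. Let $I$ and $I'$ be minimizers for $S$ and $S'$. Then $I\cup I'$ is feasible for $S\cup S'$, and $I\cap I'$ is feasible for $S\cap S'$. Hence $\Phi_e$ is submodular.

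The function $g$ is non-decreasing and submodular, and $h$ is non-increasing and submodular. So the second differences of $\Psi$ that involve neither $z$ nor $z'$ are non-positive. As $z$ and $z'$ are added, the marginal of any other item goes from non-negative to zero to non-positive. The second difference in $z,z'$ is $g+h-2C\le0$. Thus $\Psi$ is submodular.

By (2), $-K\le\Phi_e\le T+1$, so $0\le F\le M$. The set consisting of $z$ and all column items has no wrong vertices and attains $M$. ∎

For the next two claims, let $X$ follow a table $\varphi$.

**Claim 3.3.** *On the path of $e$, the vertex $s_0$ is wrong for $X$ if and only if $e$ is owned by its row.*

*Proof.* Suppose that $p<c_e$ probes of $B_e$ have been accepted and $q<d_e$ have been rejected. We compute the offer of the next probe.

When all later items are absent, all of $O_e$ is wrong. So $\iota_e=T+1$ with or without the probe. The last term of (2) is zero in both cases, since $p+1\le c_e$. The first coordinate of the offer therefore comes from $g$ alone and equals $K-p$.

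When the probe and all later items are present, at least $c_e$ probes of $B_e$ are present and $\iota_e=T+1$. Removing the probe either lowers $(|S\cap B_e|-c_e)^+$ by $1$, or makes $s_0$ cease to be wrong. In both cases $\Phi_e$ rises by $1$. Also $h$ rises by $K-1-q$.

The offer is thus $(K-p,K-q)$. It follows that the probes retrace the walk defining ownership, until either $c_e$ are accepted or $d_e$ are rejected. In the first case the row of $e$ closes first, and $|X\cap B_e|\ge c_e$. In the second case the column closes first, and $|X\cap B_e|\le c_e-1$. ∎

**Claim 3.4.** *If a row owns a cell, then $X$ contains all items of that row. If a column owns a cell, then $X$ contains no item of that column.*

*Proof.* Let $v$ be a row or column item on the path of $e$. Let $\ell$ be the number of consecutive wrong vertices immediately before $v$ on that path. Call $e$ *live at $v$* if $\ell$ is even.

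When the later items are all absent or all present, the vertices after $v$ alternate between wrong and not wrong. There are two cases.

- The successor of $v$ is not wrong. Then making $v$ wrong raises $\iota_e$ by $\lceil(\ell+1)/2\rceil-\lceil\ell/2\rceil$. This is $1$ if $e$ is live at $v$, and $0$ otherwise.
- The successor of $v$ is wrong. Then making $v$ wrong changes $\iota_e$ by $\lceil(\ell+2)/2\rceil-\lceil\ell/2\rceil-1=0$.

For a column item, the first case occurs when the later items are absent. For a row item, it occurs when they are present. Let $\lambda$ be the number of cells live at $v$. Adding the contributions of $g$ and $h$, we find that
$$s_{\alpha,t}\text{ has offer }(\alpha,\lambda),\qquad o_{\beta,t}\text{ has offer }(\lambda,\beta).\tag{3}$$

Call the row of a row item, or the column of a column item, its *line*. We show by induction on arrival time that $e$ is live at $v$ exactly when the line of $v$ owns $e$. For the items $o_{\beta,1}$, this is Claim 3.3.

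Suppose the statement holds at $v$ for all cells of its line. If that line owns any cell, then $v$ is wrong, by (3) and $(*)$. Now consider the successor of $v$ on the path of $e$.

- If the line of $v$ owns $e$, then $\ell$ is even and $v$ is wrong. The count at the successor is $\ell+1$, which is odd.
- Otherwise $\ell$ is odd. The count at the successor is $\ell+1$ or $0$, which is even.

This completes the induction. In the course of it we saw that every item of an owning line is wrong. ∎

*Proof of Lemma 3.1.* Every cell has an owner. By Claim 3.4, the $T$ items of that owner are wrong, and they are independent on the path. So $\Phi_e(X)\le1$ for every $e$, and
$$F(X)\le V:=K^3+C+K^2\le\Big(\frac12+\frac4K\Big)K^5.$$
Since $M=V+K^5$, we obtain
$$\frac{F(X)}M\le\frac{1/2+4/K}{3/2+4/K}\le\frac13+\frac2K.\qquad∎$$

### 3.2 Hiding the Copies from Q-Type 2 Queries

If copies of $F$ were simply added together, queries at old partial solutions could reveal which copy the current item belongs to. We now remove this information at small cost.

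Set
$$E=Kn_0,\qquad \tau=2^{kK^2},\qquad m=\tau E,\qquad \Lambda=Km.$$
Let $n\ge m(E+2)$, and regard $u_1,\dots,u_n$ as *positions*. Divide them into $m$ consecutive *epochs*. Each epoch consists of $E$ *real* positions followed by at least two *dummy* positions.

There are $mE=\Lambda n_0$ real positions. An *assignment* is a bijection between them and the items of $\Lambda$ disjoint copies of $F$. Given an assignment, let $f_0$ be the sum of the copies. It does not depend on the dummy positions.

Define $\theta(S)$ epoch by epoch. For an epoch $H$, let
$$\theta(S)\cap H=\begin{cases}\emptyset&\text{if }|S\cap H|\le1,\\ H&\text{if }|H\setminus S|\le1,\\ S\cap H&\text{otherwise.}\end{cases}$$
The map $\theta$ is monotone, commutes with complementation, and changes at most one position per epoch. With $\omega(x)=\min(x,1)+\min(x,2)$, our instance is
$$f(S)=f_0(\theta(S))+4M\sum_H\big(\omega(|S\cap H|)+\omega(|H\setminus S|)\big).\tag{4}$$

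**Claim 3.5.** *For every assignment, $f$ is non-negative and submodular, and $OPT\ge\Lambda M$. Every position $u$ has $\rho(u|\emptyset)=\bar\rho(u|\emptyset)=8M$. The values $f(\emptyset)$ and $f(\mathcal N)$ do not depend on the assignment.*

*Proof.* Consider the second difference at $S$ in positions $u,v\notin S$. Since $\omega$ is concave, the contribution of the second term of (4) is always non-positive.

If $u$ and $v$ lie in different epochs, then $\theta(S+u)$ and $\theta(S+v)$ have union $\theta(S+u+v)$ and intersection $\theta(S)$. So the submodularity of $f_0$ applies.

Suppose both lie in an epoch $H$. Let $\theta'$ act as the identity on $H$ and as $\theta$ elsewhere. The second difference of $f_0\circ\theta'$ is non-positive. If $|S\cap H|\ge2$ and $|H\setminus(S+u+v)|\ge2$, then $\theta=\theta'$ on all four sets, and we are done.

Otherwise $\theta$ and $\theta'$ differ in at most one position on each of the four sets. As $0\le F\le M$, the first term of (4) contributes at most $4M$. The second term contributes at most $-4M$, because $\omega(x+2)-2\omega(x+1)+\omega(x)=-1$ for $x\in\{0,1\}$. This proves submodularity.

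Now let $S$ be a union of optimal solutions of the copies. Applying $\theta$ loses at most $M$ per epoch, and the second term of (4) is at least $12M$ per epoch. Hence $f(S)\ge\Lambda M$. The remaining statements are immediate from (4). ∎

In particular, all positions have the same priority, and the adversary may present them in the order $u_1,\dots,u_n$ in either model.

Call an assignment *regular up to $i$* if, for each real position among $u_1,\dots,u_i$, all earlier items of its copy lie in earlier epochs. Fix a run with output $X$. For a real position $u_i$, let $(a_i,b_i)$ be the offer of its item, within its own copy, along $\theta(X)$. Under regularity, this offer depends only on decisions made in completed epochs.

**Claim 3.6.** *Let the assignment be regular up to a real position $u_i$ in epoch $H$. For every $j<i$,*
$$\rho(u_i|X_j)=\begin{cases}8M&\text{if }X_j\cap H=\emptyset,\\ a_i+a_{i'}+4M&\text{if }X_j\cap H=\{u_{i'}\},\\ a_i&\text{otherwise.}\end{cases}$$
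*The same formula holds for $\bar\rho(u_i|Y_j)$, with $Y_j$ and $b$ in place of $X_j$ and $a$.*

*Proof.* The dummy positions of $H$ lie outside $X_j+u_i$. So the term $\omega(|H\setminus S|)$ does not change, and the second case in the definition of $\theta$ does not arise in $H$.

If $X_j\cap H=\emptyset$, then $\theta(X_j+u_i)=\theta(X_j)$, and the marginal is $4M\omega(1)=8M$.

Otherwise $X_j$ agrees with $X$ on all earlier epochs. Then $\theta(X_j+u_i)$ is obtained from $\theta(X_j)$ by adding $u_i$, and by also adding $u_{i'}$ in the middle case. By regularity, the positions of $H$ up to $u_i$ belong to distinct copies. These additions therefore change $f_0$ by $a_i$ and $a_{i'}$ respectively. The second term of (4) rises by $4M$ in the middle case and by $0$ in the last case.

The statement for $\bar\rho$ follows in the same way, since $\theta$ commutes with complementation. ∎

### 3.3 The Adversarial Strategy

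*Proof of Theorem 1.1.* The adversary simulates the $k$ algorithms and builds a regular assignment position by position.

At a dummy position, all real positions of the current epoch are already assigned. The permitted queries ask for $f(S)$ and $\bar f(S)$ with $S$ inside the epochs seen so far. Their answers are therefore already determined.

At a real position $u_i$, Claim 3.6 shows that the answers given to an algorithm depend on the item placed at $u_i$ only through that algorithm's offer $(a_i,b_i)$. They do not depend on later choices. So, *before choosing the item*, the adversary can define a table $\varphi_l$ for each algorithm $l$. The entry $\varphi_l(a,b)$ is the decision that algorithm $l$ would now make if its offer were $(a,b)$. Entries for answers that cannot occur may be set arbitrarily. Call $(\varphi_1,\dots,\varphi_k)$ the *profile* of $u_i$. There are at most $\tau$ profiles.

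The adversary applies the first of the following rules that is possible.

1. Take an unfinished copy that is labelled with this profile and has not been used in the current epoch. Place its next item at $u_i$.
2. Start a new copy, label it with this profile, and place its first item at $u_i$.
3. Stop, and complete the assignment arbitrarily.

Rules 1 and 2 preserve regularity. Rule 2 is used only when every unfinished copy with the given label has been used in the current epoch. Hence each label has at most $E$ unfinished copies at any time. Rule 3 is used only after all $\Lambda$ copies have been started. So all but at most $\tau E=m$ copies are placed entirely by rules 1 and 2.

Fix an algorithm $l$ with output $X$. The sets $X$ and $\theta(X)$ differ on at most $m$ copies. Consider a copy on which they agree and which was placed entirely by rules 1 and 2. All its positions have the same profile, so the restriction of $\theta(X)$ to this copy follows a single table. Lemma 3.1 therefore applies to all but at most $2m$ copies.

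The second term of (4) is at most $24Mm$. Using $m=\Lambda/K$ and Claim 3.5, we get
$$f(X)\le\Big(\frac13+\frac2K\Big)\Lambda M+26mM\le\Big(\frac13+\frac{28}K\Big)OPT.$$

Finally, $m(E+2)=2^{kK^2}\cdot O(K^{10})\le2^{c_0kK^2}$ for an absolute constant $c_0$. Take $K=\lfloor\sqrt{\log n/(c_0k)}\rfloor$ and $c=56\sqrt{c_0}$. If $K\ge1$, the construction fits into $n$ items and gives the stated bound. If $K=0$, the stated bound exceeds $OPT$ and there is nothing to prove. ∎

## 4 $\frac4{11}$ and $\frac12-\epsilon$ Approximations for Q-Type 3

With Q-Type 3 access, each run can compute the offers of all the other runs. We may therefore describe an algorithm with $k=2^r$ runs as one deterministic procedure that builds solutions $X^1,\dots,X^k$ together. The random bits select, at the start, which of them is the real one.

When an item arrives, let $(a_l,b_l)$ now denote its offer along $X^l$. Computing these offers takes $2k$ new oracle calls. The procedure then chooses the set $D\subseteq[k]$ of runs that accept the item.

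### 4.1 A Potential Function for Agreement Between Runs

Define
$$\mathrm{gain}(D)=\sum_{l\in D}a_l+\sum_{l\notin D}b_l,\qquad \mathrm{loss}(D)=\max\Big(\sum_{l\in D}b_l,\ \sum_{l\notin D}a_l\Big).$$
The analyses in [3, 4] compare these two quantities. This comparison alone cannot beat $\frac13$ here: if one run has offer $(1,1)$ and the others have $(0,0)$, then loss equals gain for every $D$. We show that such steps use up a limited resource, provided that the runs decide unanimously. Define
$$\mathrm{ch}(D)=\begin{cases}\min_la_l-\max_la_l&\text{if }D=[k],\\ \min_lb_l-\max_lb_l&\text{if }D=\emptyset,\\ \min_la_l+\min_lb_l&\text{otherwise.}\end{cases}$$

**Claim 4.1.** *For any choice of the sets $D$, the sum of $\mathrm{ch}(D)$ over all $n$ steps is non-negative.*

*Proof.* For $S\subseteq\mathcal N_i$, let $\delta_i(S)=f(S\cup(\mathcal N\setminus\mathcal N_i))-f(S)$. For $S\subseteq\mathcal N_{i-1}$, let $(a(S),b(S))$ be the offer of $u_i$ along $S$. Directly from the definitions,
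$$\delta_i(S+u_i)=\delta_{i-1}(S)-a(S),\qquad \delta_i(S)=\delta_{i-1}(S)+b(S).$$

Let $I_i=\bigcap_lX^l_i$ and $U_i=\bigcup_lX^l_i$, and consider the potential
$$P_i=\delta_i(I_i)-\delta_i(U_i).$$
We have $P_0=0$ because $I_0=U_0$, and $P_n=0$ because $\delta_n\equiv0$. Writing $I=I_{i-1}$ and $U=U_{i-1}$,
$$P_i-P_{i-1}=\begin{cases}a(U)-a(I)&\text{if }D=[k],\\ b(I)-b(U)&\text{if }D=\emptyset,\\ a(U)+b(I)&\text{otherwise.}\end{cases}$$
By submodularity, $a(U)\le a_l\le a(I)$ and $b(I)\le b_l\le b(U)$ for every $l$. Hence $P_i-P_{i-1}\le\mathrm{ch}(D)$ in each case. Summing over $i$ proves the claim. ∎

**Lemma 4.2.** *Let $\mu,\gamma\ge0$. If every step satisfies*
$$\mathrm{loss}(D)+\mu\,\mathrm{ch}(D)\le\gamma\,\mathrm{gain}(D),\tag{5}$$
*then the average value of the $k$ solutions is at least $OPT/(1+2\gamma)$.*

*Proof.* Let $V=\sum_lf(X^l_n)$. The quantity $\sum_l\big(f(X^l_i)+\bar f(Y^l_i)\big)$ starts non-negative, rises by $\mathrm{gain}(D)$ at each step, and ends at $2V$. So the total gain is at most $2V$.

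Let $O$ be optimal, and let $O^l_i=X^l_i\cup(O\setminus\mathcal N_i)$. This set starts at $O$ and ends at $X^l_n$. If $u_i\in O$, the set changes only when run $l$ rejects, and by submodularity its value then drops by at most $a_l$. If $u_i\notin O$, it changes only when run $l$ accepts, and its value then drops by at most $b_l$. So $k\cdot OPT-V$ is at most the total loss.

Summing (5) and applying Claim 4.1 gives $k\cdot OPT-V\le2\gamma V$. ∎

It remains to find, for any numbers with $a_l+b_l\ge0$, a set $D$ that satisfies (5).

### 4.2 One Random Bit

*Proof of Theorem 1.2.* Let $k=2$. We show that some $D$ satisfies
$$8\,\mathrm{loss}(D)+2\,\mathrm{ch}(D)\le7\,\mathrm{gain}(D).\tag{6}$$
The algorithm takes the first such $D$ in a fixed order. Lemma 4.2 with $\gamma=\frac78$ and $\mu=\frac14$ then gives ratio $\frac4{11}$.

Let $A=a_1+a_2$, $B=b_1+b_2$, $x=|a_1-a_2|$ and $y=|b_1-b_2|$. Recall that $A+B\ge0$. If $B\le0$, then $D=\{1,2\}$ satisfies (6). If $A\le0$, then $D=\emptyset$ does. Otherwise, rescale so that $A=1+t$ and $B=1-t$.

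Suppose that neither unanimous choice satisfies (6). This says that
$$2x<1-15t\qquad\text{and}\qquad 2y<1+15t.$$
Hence $|t|<\frac1{15}$ and $x+y<1$. For $D=\{1\}$ or $D=\{2\}$ we have $\mathrm{ch}(D)=(2-x-y)/2$. Number the runs so that $a_1\ge a_2$.

*Case 1: $b_1\le b_2$.* The set $D=\{1\}$ has gain at least $1$, loss at most $(1+|t|)/2<\frac8{15}$, and $\mathrm{ch}(D)\le1$. Since $\frac{64}{15}+2<7$, it satisfies (6).

*Case 2: $b_1>b_2$.* Substitute
$$a_1=\frac{A+x}2,\qquad a_2=\frac{A-x}2,\qquad b_1=\frac{B+y}2,\qquad b_2=\frac{B-y}2.$$
Then $D=\{l\}$ satisfies (6) exactly when $\max(p_l,q_l)\le2$, where
$$p_1=13y-9x-8t,\qquad q_1=5y-17x+8t,$$
$$p_2=13x-9y+8t,\qquad q_2=5x-17y-8t.$$
Since $p_1+p_2=4(x+y)<4$, we can choose $l$ with $p_l<2$. If $q_l\le p_l$, we are done. Otherwise
$$0<q_l-p_l\le16|t|-8(x+y),$$
so $x+y<2|t|$. It follows that $q_l\le5(x+y)+8|t|\le18|t|<2$. ∎

### 4.3 A Constant Number of Random Bits

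*Proof of Theorem 1.3.* Let $\kappa=\sqrt k$. If $\kappa<44$, the claimed ratio is below $\frac13$, and the deterministic double greedy algorithm suffices. Otherwise we establish (5) with
$$\mu=4\kappa,\qquad\gamma=\frac12+\frac{22}\kappa\le1.$$

Let $w_l=\max(a_l,b_l)$. Since $a_l+b_l\ge0$, we have $|a_l|,|b_l|\le w_l$. Let $W=\sum_lw_l$ and $w=\max_lw_l$. Both $\min_la_l$ and $\min_lb_l$ are at most $W/k$.

*Case 1: $w\ge W/\kappa$.* All runs follow the heaviest one. That is, $D=[k]$ if $w=\max_la_l$, and $D=\emptyset$ otherwise. Then $\mathrm{loss}(D)\le W$ and $\mathrm{gain}(D)\ge-W$, while
$$\mathrm{ch}(D)\le\frac Wk-\frac W\kappa\le-\frac W{2\kappa}.$$
The left side of (5) is at most $-W$, and the right side is at least $-W$.

*Case 2: $w<W/\kappa$.* We round the probabilities of randomized double greedy. Extend gain and loss to vectors $p\in[0,1]^k$ by giving run $l$ weight $p_l$ in $D$ and weight $1-p_l$ outside $D$. Take
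$$p_l=\frac{a_l^+}{a_l^++b_l^+}.$$
If the denominator vanishes, then $a_l=b_l=0$, the run contributes nothing, and we set $p_l=1$.

Every other run contributes to the gain the amount
$$g_l=\frac{(a_l^+)^2+(b_l^+)^2}{a_l^++b_l^+}\ge\frac{w_l}2.$$
Both $p_lb_l$ and $(1-p_l)a_l$ are at most $a_l^+b_l^+/(a_l^++b_l^+)\le g_l/2$. Hence
$$\mathrm{gain}(p)\ge\frac W2,\qquad\mathrm{loss}(p)\le\frac12\,\mathrm{gain}(p).$$

Gain and loss depend on $p$ only through $\sum_lp_la_l$ and $\sum_lp_lb_l$. As in [3], pass to an extreme point of the set of vectors in $[0,1]^k$ with the same two sums. It has at most two fractional coordinates. Rounding these to the nearest integer gives a set $D$, and changes each sum by at most $w$. Therefore
$$\mathrm{gain}(D)\ge\mathrm{gain}(p)-2w,\qquad\mathrm{loss}(D)\le\mathrm{loss}(p)+w.$$
Also $\mathrm{ch}(D)\le2W/k$ for every $D$. Combining these bounds,
$$\mathrm{loss}(D)+\mu\,\mathrm{ch}(D)-\gamma\,\mathrm{gain}(D)\le-\frac{22}\kappa\,\mathrm{gain}(p)+3w+\frac{8W}\kappa\le0.$$

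By Lemma 4.2, the ratio is at least $1/(2+44/\kappa)\ge\frac12-\frac{11}\kappa$. ∎

## 5 Discussion and Open Problems

The algorithms of Section 4 use very little of Q-Type 3. They amount to $k$ algorithms of Q-Type 1 that share their oracle answers. With sharing, the *average* of the $k$ solutions is guaranteed nearly half of the optimum. Without sharing, Theorem 1.1 holds even the *best* of them to $\frac13+o(1)$, as long as $k=o(\log n)$.

Lemma 3.1 also limits some algorithms with unbounded randomness, because its instance does not depend on the table. Any algorithm that draws a memoryless rule once and applies it throughout has ratio at most $\frac13$. An example is randomized double greedy with one uniform threshold shared by all items.

Our results leave three questions open.

1. Does Theorem 1.1 extend to adaptive priority algorithms? Our proof does not, since items within an epoch can have different offers and could be reordered.
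2. How many random bits do Q-Types 1 and 2 need in order to beat $\frac13$ by a constant? We prove that $\log\log n-O(1)$ bits are necessary, but not that this many suffice.
3. What is the optimal ratio for Q-Type 3 with one bit, and how quickly can $\frac12$ be approached as $r$ grows? We do not claim that $\frac4{11}$ or the rate $2^{-r/2}$ is tight.
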